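\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bp}{\bar{\mathbf{p}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\title{A short convergence proof for the directional proximal point method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Chung, Ho, and Hwang that the directional proximal point method (DPPM), applied to a $C^1$ function, has only critical limit points. We use the original hypotheses. A single inequality shows that every iteration whose slope is at least $\epsilon$ lowers the objective by a fixed amount, so there can be only finitely many such iterations. The Armijo condition, the nested subsequences, and the positivity of the Armijo parameter required by the original proof are all avoided. The same estimate bounds the number of iterations. It also shows that the assumption on step-sizes can be replaced by the divergence of the sum of the proximal parameters.
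\end{abstract}

\section{Introduction}

Consider the unconstrained minimization of $f:\R^n\to\R\cup\{\infty\}$, starting from a point $\bx^0$ at which $f$ is finite. As in \cite{CHH}, we write $f\in\Gamma$ when $f$ is closed (lower semicontinuous), is continuously differentiable on its open domain, and has a bounded level set $\Omega_0=\{\bx \mid f(\bx)\le f(\bx^0)\}$. A gradient step from $\bx$ is explicit, $\bu=\bx-t\nabla f(\bx)$, whereas a proximal step is implicit, $\bu=\bx-t\nabla f(\bu)$. The directional proximal point method (DPPM) of Chung, Ho, and Hwang \cite{CHH} confines the implicit step to a unit descent direction $\bp$:
\begin{align}\label{dppm}
\bu=\bx-t\,(\nabla f(\bu)^\top\bp)\,\bp=\bx+w\bp .
\end{align}
The only unknown is then the scalar $w$. The method operates under directional local convexity:

\medskip\noindent
(DLC) Each non-critical point $\bx$ admits a descent direction $\bp$ and a length $v>0$ for which $f$ is convex on the segment $[\bx,\bx+v\bp]$.

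\medskip\noindent
Each update is taken within such a segment. The directions $\{\bp_k\}$ are called \emph{gradient-related} \cite{Ber} if
\begin{align}\label{related}
\limsup_{k\in K,\;k\to\infty}\nabla f(\bx^k)^\top\bp_k<0
\end{align}
whenever a subsequence $\{\bx^k\}_{k\in K}$ has a non-critical limit.

The main theorem of \cite{CHH} (Theorem 10 there) asserts that, for gradient-related directions and under two further hypotheses recalled below, the values $f(\bx^k)$ converge and all limit points of $\{\bx^k\}$ are critical. This paper contributes the following.
\begin{itemize}
\item We prove that theorem directly from the uniform continuity of $\nabla f$ near $\Omega_0$ (Theorem~\ref{main}). No lemma of \cite{CHH} and no convergence theorem for line searches is invoked. The proof also gives $\nabla f(\bx^k)^\top\bp_k\to0$, whether or not the directions are gradient-related.
\item We draw two consequences from the same estimate. The two further hypotheses can be replaced by $\sum_k t_k=\infty$ (Proposition~\ref{sum}), and the number of iterations with a steep slope can be bounded explicitly (Corollary~\ref{rate}). Neither is needed for Theorem~\ref{main}.
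\end{itemize}

Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:update} records what is needed about one update. The theorem is proved in Section~\ref{sec:conv}. Section~\ref{sec:rate} counts iterations, and Section~\ref{sec:concl} concludes.

\medskip\noindent\textbf{Notation:}\\
$\bullet$ Vectors are set in bold, $\|\cdot\|$ is the Euclidean norm, and $\|\bp_k\|=1$.\\
$\bullet$ $\phi_k(s)=f(\bx^k+s\bp_k)$ is the restriction of $f$ to the $k$-th search ray.\\
$\bullet$ $d_k=-\phi_k'(0)=-\nabla f(\bx^k)^\top\bp_k>0$ is called the slope of iteration $k$.

\section{Related works}\label{sec:related}

The standard result on gradient-related directions \cite[Proposition 1.2.1]{Ber} says that limit points are critical when the step-sizes come from exact minimization or from the Armijo rule \cite{Arm}. The proof in \cite[Appendix D]{CHH} adapts the argument for the Armijo rule. Assuming a non-critical limit point, it first argues that a certain parameter $c_1\in[0,1)$ is positive. It then obtains the Armijo condition with this parameter and deduces $w_kd_k\to0$. Along a second subsequence the directions converge, while $w_k$ and two auxiliary step-sizes tend to zero. The mean value theorem finally gives the contradiction $c_1=1$. The first of these stages is delicate, because $c_1$ is an infimum over the entire run, whereas the argument for its positivity examines an update made at the limit point. Our proof treats $c_1=0$ like any other value.

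We are not aware of another proof of this theorem. Hwang and Yueh \cite[Proposition 7]{HY} give a short argument for a different statement, in which $f$ is convex, $\liminf_k t_k>0$, and the analogue of (\ref{related}) is imposed at the next iterate.

The ideas used here are classical. Using the uniform continuity of the gradient to turn a lower bound on the slope into a lower bound on the decrease is the approach of Wolfe \cite{Wol} and of Ortega and Rheinboldt \cite[Section 14.2]{OR}. The closest antecedent is the treatment in \cite{OR} of steps that are a fraction of the Curry--Altman step, which goes back to Curry \cite{Cur}. It is also well known that the conditions ``not too short'' and ``sufficient decrease'' can be checked at different points of the ray; see Christianson \cite{Chr}. What we add is the observation that the DPPM fits this pattern. Its decrease can be measured at a fixed distance along the ray, so no sufficient decrease condition has to be established at the new iterate.

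\section{Characterizing DPP-updates}\label{sec:update}

By (\ref{dppm}), a run of the DPPM with parameters $t_k>0$ satisfies
\begin{align}\label{update}
\bx^{k+1}=\bx^k+w_k\bp_k,\qquad w_k=-t_k\phi_k'(w_k),\qquad w_k\in[0,v_k],
\end{align}
where $\phi_k$ is finite and convex on $[0,v_k]$. The choice $t_k\le v_k/d_k$ made in \cite{CHH} guarantees a unique solution $w_k$, because $w+t_k\phi_k'(w)$ is then continuous, strictly increasing, negative at $0$, and non-negative at $v_k$. We allow any $t_k$ for which (\ref{update}) holds. The method stops if it reaches a critical point, so we consider infinite runs only.

The Armijo parameter of \cite{CHH} is
\begin{align}\label{c1}
c_1=\inf_{k\ge0}\frac{\phi_k'(w_k)}{\phi_k'(0)} .
\end{align}
The first of the two further hypotheses is the strict convexity assumed in Lemma 9 of \cite{CHH}:

\medskip\noindent
(SC) For at least one $k$, the function $\phi_k$ is strictly convex on $(0,v_k]$.

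\begin{lem}\label{step}
Suppose that $f\in\Gamma$ and that (\ref{update}) holds for all $k$. Then,\\
(i) $f(\bx^{k+1})\le\phi_k(s)$ for all $k$ and all $s\in[0,w_k]$.\\
(ii) Under (SC), $0\le c_1<1$.
\end{lem}

\begin{proof}
Since $\phi_k'(0)<0$, the value $w_k=0$ does not solve (\ref{update}). Hence $w_k>0$, and convexity gives
\[
\phi_k'(0)\le\phi_k'(s)\le\phi_k'(w_k)=-w_k/t_k<0\qquad(0\le s\le w_k).
\]
Thus $\phi_k$ decreases on $[0,w_k]$, which proves (i). Each ratio in (\ref{c1}) lies in $(0,1]$, and it is less than $1$ when $\phi_k$ is strictly convex. This proves (ii).
\end{proof}

\section{Convergence analysis}\label{sec:conv}

The set $\Omega_0$ is compact and lies in the open domain of $f$, so $\nabla f$ is uniformly continuous on a compact neighborhood of $\Omega_0$. For each $\gamma>0$ there is therefore $\delta(\gamma)>0$ such that
\begin{align}\label{uc}
f(\by)<\infty\ \text{ and }\ \|\nabla f(\by)-\nabla f(\bx)\|\le\gamma
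\qquad\text{if }\bx\in\Omega_0,\ \|\by-\bx\|\le\delta(\gamma).
\end{align}

\subsection{Convergence to critical points}

Assume (SC). Following \cite{CHH}, let $\alpha_k'$ be the smallest $s>0$ with
\begin{align}\label{cross}
\phi_k(s)=\phi_k(0)-c_1d_k\,s .
\end{align}
It exists because $\phi_k$, which is continuous with values in $(-\infty,\infty]$, lies below this line for small $s>0$ and above it for large $s$. The second further hypothesis compares $w_k$ with $\alpha_k'$:

\medskip\noindent
(AS1) There is $\eta\in(0,1)$ such that $w_k\ge\eta\,\alpha_k'$ for all $k$.

\medskip\noindent
In \cite{CHH} this is written as $w_k\ge l(k)\eta_k\alpha_k'$, with integers $l(k)\ge1$ and numbers $\eta_k\in(0,1)$ satisfying $\liminf_k\eta_k>0$. Taking $\eta=\inf_k\eta_k>0$ gives the form above.

\begin{thm}[Theorem 10 of \cite{CHH}]\label{main}
Let $f\in\Gamma$ satisfy (DLC), and let $\{\bx^k\}$ be generated by the DPPM with gradient-related directions. Suppose that (SC) and (AS1) hold. Then,\\
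(i) The sequence $\{f(\bx^k)\}$ has a finite limit, which is a value of $f$.\\
(ii) All limit points of $\{\bx^k\}$ are critical points of $f$.
\end{thm}

\begin{proof}
(i) By Lemma~\ref{step}(i) with $s=0$, the values $f(\bx^k)$ are non-increasing. The iterates thus stay in the compact set $\Omega_0$ and have a limit point $\bx^*$ there. By continuity, $f(\bx^k)\downarrow f(\bx^*)$.

(ii) In view of (\ref{related}), it suffices to prove $d_k\to0$. Fix $\epsilon>0$, and put $\gamma=(1-c_1)\epsilon/2>0$ and $\delta=\delta(\gamma)$. Consider any $k$ with $d_k\ge\epsilon$. By (\ref{uc}), we have $\phi_k'\le-d_k+\gamma\le-c_1d_k-\gamma$ on $[0,\delta]$, so
\begin{align}\label{key}
\phi_k(s)\le\phi_k(0)-c_1d_k\,s-\gamma s\qquad(0\le s\le\delta).
\end{align}
In particular, no $s\in(0,\delta]$ solves (\ref{cross}). Hence $\alpha_k'>\delta$, and (AS1) gives $w_k\ge\eta\delta$. Applying Lemma~\ref{step}(i) and then (\ref{key}) at $s=\eta\delta$, we obtain
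\begin{align}\label{drop}
f(\bx^{k+1})\le\phi_k(\eta\delta)\le f(\bx^k)-\eta\gamma\delta .
\end{align}
The positive number $\eta\gamma\delta$ does not depend on $k$. By (i), only finitely many $k$ can therefore have $d_k\ge\epsilon$. Thus $d_k\to0$.
\end{proof}

The step $w_k$ is also described in \cite{CHH} as a minimizer of $\phi_k(w)+w^2/(2t_k)$ over all $w\ge0$. For non-convex $f$, such a minimizer may lie beyond $v_k$. It still has the property in Lemma~\ref{step}(i), since
\[
\phi_k(w_k)\le\phi_k(s)+\frac{s^2-w_k^2}{2t_k}\le\phi_k(s)\qquad(0\le s\le w_k).
\]
The proof therefore covers this version too, with any $c_1\in[0,1)$ for which (AS1) holds.

The case $c_1=0$ does occur. Appendix~\ref{app:ex} gives a run that satisfies all hypotheses of Theorem~\ref{main}, has $c_1=0$, and violates the Armijo condition for every fixed positive parameter.

\subsection{Convergence without (AS1)}

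Assumption (AS1) cannot simply be deleted. For $f(x)=x^2/2$ on $\R$, with $x^0=1$ and direction $-1$, the update is $x^{k+1}=x^k/(1+t_k)$. The directions are gradient-related and (SC) holds, yet the limit is non-critical whenever $\sum_kt_k<\infty$. The next result shows that every failure is of this kind. It gives a condition that can be checked without knowing $c_1$ or $\alpha_k'$.

\begin{prop}\label{sum}
Let $f\in\Gamma$ satisfy (DLC), and let $\{\bx^k\}$ be generated by the DPPM with gradient-related directions. If $\{\bx^k\}$ has a non-critical limit point $\bx^*$, then $\bx^k\to\bx^*$ and $\sum_kt_k<\infty$. Consequently, Theorem~\ref{main} remains true when (SC) and (AS1) are replaced by $\sum_kt_k=\infty$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:sum}.
\end{proof}

\section{Rate of convergence}\label{sec:rate}

Because (\ref{drop}) is explicit, the proof of Theorem~\ref{main} also counts iterations, in terms of the constants $c_1$ and $\eta$ of the run. Write $f^*=\min f$.

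\begin{cor}\label{rate}
Let $\{\bx^k\}$ be generated by the DPPM for $f\in\Gamma$, and suppose that (SC) and (AS1) hold. For $\epsilon>0$, let $N(\epsilon)$ be the number of indices $k$ with $d_k\ge\epsilon$, and put $\gamma=(1-c_1)\epsilon/2$. Then,
\[
N(\epsilon)\le\frac{f(\bx^0)-f^*}{\eta\,\gamma\,\delta(\gamma)} .
\]
If $f$ is finite and $\nabla f$ is $L$-Lipschitz on $\R^n$, then
\[
N(\epsilon)\le\frac{4L\,(f(\bx^0)-f^*)}{\eta\,(1-c_1)^2\,\epsilon^2}.
\]
\end{cor}

\begin{proof}
No iteration increases $f$, the total decrease is at most $f(\bx^0)-f^*$, and each iteration counted by $N(\epsilon)$ satisfies (\ref{drop}). In the Lipschitz case, take $\delta(\gamma)=\gamma/L$.
\end{proof}

In the Lipschitz case, directions with $d_k\ge\theta\|\nabla f(\bx^k)\|$ for a fixed $\theta>0$ thus produce an iterate with $\|\nabla f(\bx^k)\|<\epsilon$ within $\mathcal O(\epsilon^{-2})$ iterations, even when $f$ is not convex.

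\section{Conclusions}\label{sec:concl}

The convergence theorem for the DPPM rests on two facts. The new iterate is the lowest point of the segment just traversed, and (AS1) keeps that segment from being short while the slope is steep. Together they give a fixed decrease at every steep iteration, which proves the theorem and bounds the number of such iterations. Without (AS1), a gradient-related run can fail only by converging to a non-critical point with summable parameters $t_k$.

\begin{thebibliography}{9}

\bibitem{CHH}
M.-Y. Chung, J.~Ho, and W.-L. Hwang, ``Unconstrained optimization using the directional proximal point method,'' \emph{arXiv preprint arXiv:2204.13370}, 2022.

\bibitem{Ber}
D.~P. Bertsekas, \emph{Nonlinear Programming}, 2nd ed. Athena Scientific, 1999.

\bibitem{Arm}
L.~Armijo, ``Minimization of functions having Lipschitz continuous first partial derivatives,'' \emph{Pacific Journal of Mathematics}, vol.~16, no.~1, pp.~1--3, 1966.

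\bibitem{HY}
W.-L. Hwang and C.-W. Yueh, ``Directional proximal point method for convex optimization,'' \emph{arXiv preprint arXiv:2312.02612}, 2023.

\bibitem{Wol}
P.~Wolfe, ``Convergence conditions for ascent methods,'' \emph{SIAM Review}, vol.~11, no.~2, pp.~226--235, 1969.

\bibitem{OR}
J.~M. Ortega and W.~C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.

\bibitem{Cur}
H.~B. Curry, ``The method of steepest descent for non-linear minimization problems,'' \emph{Quarterly of Applied Mathematics}, vol.~2, no.~3, pp.~258--261, 1944.

\bibitem{Chr}
B.~Christianson, ``Global convergence using de-linked Goldstein or Wolfe linesearch conditions,'' \emph{Advanced Modeling and Optimization}, vol.~11, no.~1, pp.~25--31, 2009.

\bibitem{AMA}
P.-A. Absil, R.~Mahony, and B.~Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM Journal on Optimization}, vol.~16, no.~2, pp.~531--547, 2005.

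\end{thebibliography}

\appendix

\section{A run with $c_1=0$}\label{app:ex}

Let $f(0)=0$ and $f(x)=e^{-1/|x|}$ for $0<|x|\le\frac12$, and extend $f$ to $\R$ by its tangent lines at $\pm\frac12$. This function belongs to $\Gamma$, is even and convex, and is strictly convex on $[-\frac12,\frac12]$. Take $x^k=2^{-k-1}$ with direction $-1$, and set
\[
w_k=x^k/2,\qquad t_k=w_k/f'(x^{k+1}),\qquad v_k=t_kd_k .
\]
Then (\ref{update}) holds, and (SC) holds at $k=0$ because $v_0=e^2/16<1$. The directions are gradient-related, since $d_k=|f'(x^k)|$.

The ratios in (\ref{c1}) equal $4e^{-1/x^k}$, so $c_1=0$. By symmetry, $\alpha_k'=2x^k=4w_k$, and (AS1) holds with $\eta=\frac14$. However, $d_k=f(x^k)/(x^k)^2$, and hence
\[
\frac{f(x^k)-f(x^{k+1})}{w_kd_k}\le2x^k\longrightarrow0 .
\]
There is thus no $c>0$ for which the Armijo condition $f(x^{k+1})\le f(x^k)-c\,w_kd_k$ holds for all $k$.

\section{Proposition \ref{sum}}\label{app:sum}

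We bound the length of a step by the decrease it produces and use this to trap the iterates, a device familiar from \cite{AMA}.

Part (i) of Theorem~\ref{main} used neither (SC) nor (AS1). Hence $f(\bx^k)\downarrow f(\bx^*)$, and the decreases $\Delta_k=f(\bx^k)-f(\bx^{k+1})$ are summable. There are $\gamma>0$ and $k_0$ such that $d_k\ge2\gamma$ whenever
\begin{align}\label{near}
k\ge k_0\quad\text{and}\quad\|\bx^k-\bx^*\|\le\gamma .
\end{align}
Otherwise, some subsequence would converge to $\bx^*$ with $d_k\to0$, contrary to (\ref{related}). Put $\delta=\delta(\gamma)$, and enlarge $k_0$ so that $\Delta_k<\gamma\delta$ for all $k\ge k_0$.

Let $k$ satisfy (\ref{near}). By (\ref{uc}), $\phi_k'\le-\gamma$ on $[0,\delta]$, so Lemma~\ref{step}(i) gives $\Delta_k\ge\gamma\min\{w_k,\delta\}$. This forces $w_k<\delta$. Since $w_k=-t_k\phi_k'(w_k)$, it follows that
\begin{align}\label{length}
\gamma^2t_k\le\gamma w_k\le\Delta_k .
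\end{align}

Now define
\[
E_k=\|\bx^k-\bx^*\|+\frac{f(\bx^k)-f(\bx^*)}{\gamma}.
\]
If $k\ge k_0$ and $E_k\le\gamma$, then (\ref{near}) holds, and (\ref{length}) yields $E_{k+1}\le E_k+w_k-\Delta_k/\gamma\le E_k$. Because $\bx^*$ is a limit point, $\liminf_kE_k=0$. By induction, $\{E_k\}$ is therefore eventually non-increasing, and it tends to zero. Thus $\bx^k\to\bx^*$, and (\ref{length}) holds for all large $k$. Summing it gives $\sum_kt_k<\infty$. \qed

\end{document}
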